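\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathtools, amsfonts, amssymb}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cx}{\mathsf{x}}
\newcommand{\cz}{\mathsf{z}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\jj}{\mathbf{j}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Fix}{Fix}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}
\title{On an Uncomputable Limit of Normalized Independence Numbers in Zero-Error Information Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An Uncomputable Limit of Normalized Independence Numbers}
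\institute{}
\maketitle
\sloppy

\begin{abstract}
Boche, B\"ock and Deppe showed that limits supplied by Fekete's lemma need not be computable, using sequences designed for that purpose. We show that ineffective convergence occurs among the sizes of optimal zero-error codes for two fixed, finite, classical channels. Let \(T\) be the \(24\)-vertex graph of the Mermin--Peres square, whose strong powers satisfy \(\alpha(T^{\boxtimes n})=4^n\). For every finite graph \(G\), the sequence \(\alpha(G\boxtimes T^{\boxtimes n})/4^n\) is non-decreasing and bounded. We construct a graph \(G\) for which its limit is an uncomputable number. In fact, any prescribed recursively enumerable set can be encoded in the digits of such a limit. Thus the optimal zero-error rate for one use of \(G\) and \(n\) uses of \(T\) is \(2+c/n+o(1/n)\) with an uncomputable constant \(c\). Moreover, no algorithm approximates the limit within a constant factor for all \(G\). The proof relies on the undecidability theorem of Bowen, Chapman and Vidick for tailored games. Our results concern the second-order term; they do not decide whether the Shannon capacity itself is computable.
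\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{confusability graph} of a finite channel joins two inputs if they can produce the same output. Independent uses of channels correspond to the strong product \(\boxtimes\) of their graphs, and the size of an optimal zero-error code is the independence number \(\alpha\). We abbreviate \(H^{\boxtimes n}\) by \(H^n\). Since a product of codes is a code, Fekete's lemma \cite{Fe23} yields the following.

\begin{Theorem}[Shannon \cite{Sh56}]
For every non-empty finite graph \(H\), the sequence \(\frac1n\log_2\alpha(H^n)\) converges to its supremum, the zero-error capacity \(\log_2\Theta(H)\).
\end{Theorem}

Boche, B\"ock and Deppe \cite{BBD} determined what such an argument can say about computability. The finite limits that Fekete's lemma assigns to computable superadditive sequences are exactly the lower semi-computable reals, which form the class \(\Sigma_1\) of Zheng and Weihrauch \cite{ZW01}. They relate this to Ahlswede's question whether multi-letter formulas converge effectively, and to Ning Cai's search for an algorithmic description of the speed of convergence. Their uncomputable limits come from sequences in the style of Specker \cite{Sp49}, which are defined by running Turing machines. This leaves open whether the code sizes of fixed finite channels can behave in the same way in the zero-error setting, their leading example.

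Independence numbers of strong powers are known to be irregular. Alon and Lubetzky \cite{AL06} showed that they can jump at arbitrarily late lengths, and every additive submonoid of \(\NN\) describes the lengths at which some graph attains its capacity \cite{Laws}. For products with a freely chosen partner, the picture is much simpler. The supremum of \(\alpha(G\boxtimes H)/\alpha(H)\) over all graphs \(H\) is the fractional packing number of \(G\), which is the value of a linear program \cite{Ha73,ADRSW}.

Uncomputability has been established in several other models. These include compound channels with infinitely many states \cite{BSP20}, the quantum capacity \cite{QCap}, and Gaussian networks \cite{Gauss}; the last reference lists further models with uncomputable individual capacities. Closest to our setting, Douglas and Mghirbi \cite{DM26} showed that the threshold problem for one-shot \emph{entanglement-assisted} zero-error coding is undecidable. The codes in the present paper use no entanglement.

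We fix one graph \(T\) on \(24\) vertices. It satisfies \(\alpha(T^n)=4^n\) for all \(n\), so its own coding problem is trivial. We study
\begin{equation}\label{eq:lambda}
\lambda(G):=\lim_{n\to\infty}\frac{\alpha(G\boxtimes T^n)}{\alpha(T^n)},
\end{equation}
the factor by which a single use of \(G\) enlarges a long zero-error transmission over \(T\). Our main result is that \emph{there is a finite graph \(G\) for which \(\lambda(G)\) is not a computable number}. Two finite graphs therefore define a Specker sequence. The capacity of the transmission is known to be two bits, but the leading coefficient in the speed of convergence cannot be computed.

Our source of undecidability is the strengthening of \(\mathrm{MIP}^*=\mathrm{RE}\) \cite{JNVWY} by Bowen, Chapman and Vidick \cite{BCV}, which is also used in \cite{QCap}. Two further steps are needed. The first merges infinitely many instances of their theorem into one finite list of equations. It is in the spirit of Higman's embedding theorem \cite{Hi61} and of Grabowski's expression of dimensions as weighted sums over computations \cite{Gr14}. The second turns solutions of these equations by partial permutations into classical codes, with the copies of \(T\) taking the place of a quantum system. Here we borrow the graph of a nonlocal game from \cite{MRV16} and the cubical subdivision of a simplicial complex from topology \cite{BP02}. Encoding group relations by parity constraints follows the example of Slofstra \cite{Sl20}. The complement of \(T\) appeared in \cite{CLMW10} as a channel that benefits from entanglement.

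The paper is organized as follows. \emph{Section \ref{sec:prelim}} introduces \(T\) and an upper bound on \(\lambda\). \emph{Section \ref{sec:systems}} restates the theorem of \cite{BCV} in terms of polynomial equations. In \emph{Section \ref{sec:merge}}, \emph{Theorem \ref{thm:density}} provides one system of equations whose optimal density encodes a recursively enumerable set. In \emph{Section \ref{sec:codes}}, \emph{Theorem \ref{thm:transfer}} realizes such densities by graphs. \emph{Section \ref{sec:main}} contains the main result, \emph{Theorem \ref{thm:main}}, and its consequences, \emph{Corollaries \ref{cor:ineffective}} and \emph{\ref{cor:approx}}. \emph{Section \ref{sec:discussion}} discusses their scope.

\section{Preliminaries from Computability and Graph Theory}\label{sec:prelim}

We take \(0\in\NN\). A real number belongs to \(\Sigma_1\), respectively \(\Pi_1\), if it is the supremum, respectively infimum, of a computable sequence of rationals. The computable reals form the set \(\RR_c=\Sigma_1\cap\Pi_1\) \cite{ZW01}. A sequence \((x_n)\) converges \emph{effectively} to \(x\) if there is a recursive function \(\kappa\) with \(|x-x_n|<2^{-N}\) whenever \(n\geq\kappa(N)\). Projections are always orthogonal, and \(\rk\) denotes the rank.

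Two vertices of a graph are \emph{distinguishable} if they are distinct and non-adjacent. Two words in a strong product are distinguishable if this holds in some coordinate.

With the Pauli matrices \(X,Y,Z\), consider the square of Mermin and Peres \cite{Me90,Pe91}:
\begin{equation}\label{eq:square}
\begin{pmatrix}
X\otimes I & I\otimes X & X\otimes X\\
I\otimes Z & Z\otimes I & Z\otimes Z\\
X\otimes Z & Z\otimes X & Y\otimes Y
\end{pmatrix}.
\end{equation}
A \emph{line} is a row or a column. The entries of each line commute. Their product is \(-1\) for the last column and \(+1\) for the other five lines. We write \(\cx\) for the cell \((1,1)\) and \(\cz\) for the cell \((2,2)\).

\begin{Lemma}[\cite{Me90,Pe91}]\label{lem:anti}
Let \((m_{ij})\) be a \(3\times3\) array of involutions in a unital algebra that commute along lines and have the same line products as \eqref{eq:square}. Then \(m_{11}m_{22}=-m_{22}m_{11}\).
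\end{Lemma}
\begin{proof}
The last row and the last column give
\(m_{21}m_{11}\,m_{22}m_{12}=m_{33}=-m_{21}m_{22}\,m_{11}m_{12}\). Cancel the outer factors.
\qed\end{proof}

\begin{Definition}
The vertices of \(T\) are the pairs \((\ell,\chi)\), where \(\ell\) is a line and \(\chi\) assigns signs to its cells with the product prescribed by \eqref{eq:square}. Two distinct vertices are adjacent if they agree on all common cells.
\end{Definition}

Each vertex of \(T\) determines a joint eigenspace of dimension one in \(\CC^4\), and distinguishable vertices have orthogonal eigenspaces. Taking tensor products gives \(\alpha(T^n)\leq4^n\). The four vertices on one line show that equality holds.

A \emph{projective packing} of a graph \(G\) is a family of projections \(P_v\) on some \(\CC^N\) with \(P_uP_v=0\) for adjacent \(u,v\). The supremum of \(\frac1N\sum_v\rk P_v\) over all packings is denoted by \(\alpha_p(G)\) \cite{Ro13}.

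\begin{Lemma}\label{lem:packing}
The sequence \(\alpha(G\boxtimes T^n)/4^n\) is non-decreasing. Its limit satisfies \(\lambda(G)\in\Sigma_1\) and \(\lambda(G)\leq\alpha_p(G)\).
\end{Lemma}
\begin{proof}
Monotonicity follows from \(\alpha(T)=4\). An independent set of \(G\boxtimes T^n\) is a family of independent sets \(I_v\) of \(T^n\) such that, for adjacent \(u,v\), every word of \(I_u\) is distinguishable from every word of \(I_v\). Let \(P_v\) project onto the span of the eigenspaces of the words in \(I_v\). This is a projective packing on \(\CC^{4^n}\) with \(\rk P_v=|I_v|\). Finally, the terms of the sequence are rational and can be computed by exhaustive search.
\qed\end{proof}

\section{Systems of Partial Injections and the Halting Problem}\label{sec:systems}

We identify a partial injection of a finite set \(\Omega\) with its matrix on \(\CC^\Omega\). Its adjoint is then its partial inverse, and a subset of \(\Omega\) is identified with the identity map on that subset.

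\begin{Definition}
A \emph{system} consists of finitely many \emph{generators} and finitely many \emph{relations}. The latter are non-commutative rational polynomials in the generators and their adjoints, which we usually write as equations.
\begin{enumerate}
\item A \emph{solution} assigns partial injections of a non-empty finite set to the generators so that all relations vanish.
\item A \emph{matrix assignment} of dimension \(n\) assigns contractions on \(\CC^n\) to the generators. Its \emph{defect} \(e\) is the sum of the ranks of the relations.
\end{enumerate}
\end{Definition}

We shall use the following principle throughout. If a polynomial lies in the two-sided \(*\)-ideal generated by the relations, then its rank under any matrix assignment is at most \(Ce\). Here \(C\) is the number of terms in an expression of the polynomial as an element of the ideal. In particular, \(C\) does not depend on the dimension.

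\begin{Lemma}\label{lem:fix}
For a contraction \(B\) on \(\CC^n\), let \(\Fix B\) be the projection onto \(\ker(1-B)\). For contractions \(B,B'\) and any matrix \(g\), the following holds:
\begin{enumerate}
\item \(\Fix B=\Fix B^*\), and \(1-B\) restricts to an invertible map on the range of \(1-\Fix B\);
\item \(\rk(B-\Fix B)=\rk(B-B^2)\);
\item \(\rk\big((\Fix B')g-g\Fix B\big)\leq2\rk(B'g-gB)\).
\end{enumerate}
\end{Lemma}
\begin{proof}
If \(Bv=v\), then \(\|B^*v-v\|^2\leq2\|v\|^2-2\operatorname{Re}\langle v,Bv\rangle=0\). So \(\ker(1-B)\) reduces \(B\), which gives the first two claims. For the third, put \(F=\Fix B\) and \(F'=\Fix B'\). We have
\[
(1-B')gF=(gB-B'g)F,\qquad F'g(1-B)=F'(B'g-gB).
\]
By the first claim, the left-hand sides have the same ranks as \((1-F')gF\) and \(F'g(1-F)\), respectively. The difference of the latter two matrices is \(gF-F'g\).
\qed\end{proof}

A \emph{tailored game} \cite{BCV} has finitely many questions and a probability distribution \(\mu\) on pairs of questions. Each question \(q\) has its own finite set \(X_q\) of variables, some of which are declared \emph{readable}. An answer to \(q\) is a map \(a:X_q\to\FF_2\). For each pair \((q,q')\) in the support of \(\mu\) and each assignment \(\varrho\) to the readable variables of \(X_q\cup X_{q'}\), the game specifies a list \(L(q,q',\varrho)\) of equations \(\sum_{x\in S}x=c\) over \(\FF_2\), with \(S\subseteq X_q\cup X_{q'}\). Two answers are accepted if they satisfy the list selected by their readable part. For \(q=q'\), they must also coincide.

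A \emph{strategy} consists of projections \(\Pi^q_a\) on some \(\CC^n\), \(n\geq1\), with \(\sum_a\Pi^q_a=1\) for each \(q\). It answers \((q,q')\) by \((a,a')\) with probability \(\tr(\Pi^q_a\Pi^{q'}_{a'})/n\).

\begin{Theorem}[Bowen, Chapman and Vidick {\cite[Theorem 1.1]{BCV}}]\label{thm:BCV}
There is an algorithm that maps each Turing machine to a tailored game with the following properties.
\begin{enumerate}
\item If the machine halts, the variables can be realized as involutive permutations of a non-empty finite set \(\{\pm\}\times\Delta\) that commute with the sign flip \(J\), such that:
\begin{itemize}
\item the variables in \(X_q\cup X_{q'}\) commute whenever \(q=q'\) or \(\mu(q,q')>0\);
\item each readable variable preserves every pair \(\{\pm\}\times\{\omega\}\);
\item the joint eigenspaces \(\{x=(-1)^{a(x)}\text{ for all }x\in X_q\}\) in \(\ker(1+J)\) form a strategy that is accepted with probability one.
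\end{itemize}
\item If the machine does not halt, every strategy is accepted with probability at most \(1/2\).
\end{enumerate}
\end{Theorem}

\begin{Lemma}\label{lem:tests}
Let \(A\subseteq\NN\) be recursively enumerable. There is a computable sequence of systems \(\mathcal T_k\) and integers \(C_k\) such that:
\begin{enumerate}
\item the generators of \(\mathcal T_k\) are \(y_0,y_1,\ldots\), and its relations are \(y_0=1\) and equations of the forms \(y_ay_b=y_c\) and \(y_a+y_b=y_c\);
\item if \(k\in A\), then \(\mathcal T_k\) has a solution;
\item if \(k\notin A\), every matrix assignment of dimension \(n\) and defect \(e\) satisfies \(n\leq C_ke\).
\end{enumerate}
\end{Lemma}
\begin{proof}
Apply \emph{Theorem \ref{thm:BCV}} to a machine that halts exactly when \(k\in A\). As generators, take \(J\), the variables, an element \(h\), and elements \(d_{q,q',\varrho}\). Require that \(J\) and the variables are involutions satisfying the commutation relations of the theorem. Require further that
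\begin{gather*}
h^2=h,\qquad h+JhJ=1,\qquad \sum_\varrho d_{q,q',\varrho}=1,\\
x\,d_{q,q',\varrho}=J^{\varrho(x)}d_{q,q',\varrho},\qquad
\Big(\prod_{x\in S}x\Big)d_{q,q',\varrho}=J^c\,d_{q,q',\varrho}
\end{gather*}
for each readable \(x\in X_q\cup X_{q'}\) and each equation \((S,c)\) of \(L(q,q',\varrho)\), respectively. Introducing generators for subwords and partial sums brings the system into the stated form.

Suppose \(k\in A\). Let \(h=\{+\}\times\Delta\), and let \(d_{q,q',\varrho}\) be the set on which each readable \(x\in X_q\cup X_{q'}\) acts as \(J^{\varrho(x)}\). For \((\pm,\omega)\) in this set, the vector \((+,\omega)-(-,\omega)\) is a sum of joint eigenvectors that belong to accepted answers with readable part \(\varrho\). So \(\prod_{x\in S}x\) multiplies this vector by \((-1)^c\), which proves the last relation. All subwords and partial sums are partial injections. Hence we have a solution.

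Suppose \(k\notin A\), and fix a matrix assignment. Put
\[
N=\frac{1-J}2,\qquad P^q_a=N\prod_{x\in X_q}\frac{1+(-1)^{a(x)}x}2 .
\]
The relations imply
\[
(1+J)N=0,\quad h=2hNh,\quad JP^q_a=-P^q_a,\quad xP^q_a=(-1)^{a(x)}P^q_a\quad(x\in X_q).
\]
They also imply \(P^q_aP^{q'}_{a'}=0\) for rejected answers. This is clear if \(q=q'\) and \(a\neq a'\). Otherwise, for every \(\varrho\), either \(\varrho\) differs from the readable part of \((a,a')\) or an equation of \(L(q,q',\varrho)\) fails. In both cases \(P^q_aP^{q'}_{a'}d_{q,q',\varrho}\) equals its own negative, and we sum over \(\varrho\).

All these identities hold up to rank \(O(e)\), with constants computable from \(k\). Let \(n^-=\dim\ker(1+J)\). Then
\[
n\leq2\rk h+O(e)\leq2\rk N+O(e)\leq2n^-+O(e).
\]
Let \(\Pi^q_a\) project onto the vectors in \(\ker(1+J)\) on which each \(x\in X_q\) acts as \((-1)^{a(x)}\). For fixed \(q\), these projections are mutually orthogonal by \emph{Lemma \ref{lem:fix}}. Since \(\sum_aP^q_a=N\) and \(\rk P^q_a\leq\rk\Pi^q_a+O(e)\), their ranks sum to at least \(n^--O(e)\). For rejected answers,
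\[
\Pi^q_a\Pi^{q'}_{a'}=\Pi^q_aP^q_aP^{q'}_{a'}\Pi^{q'}_{a'}
\]
has rank \(O(e)\). For each \(q\), add the missing part of \(\ker(1+J)\) to one answer. If \(n^->0\), this gives a strategy that is rejected with probability \(O(e)/n^-\). \emph{Theorem \ref{thm:BCV}} forces \(n^-=O(e)\), and hence \(n=O(e)\).
\qed\end{proof}

\section{Merging Infinitely Many Systems into One}\label{sec:merge}

In this section, we combine all the systems \(\mathcal T_k\). Since we need one exact number, the gain from violating relations must be at most proportional to the defect.

\begin{Definition}\label{def:density}
A system with a marked generator \(p\) has \emph{stable density} \(\theta\geq0\) if
\begin{enumerate}
\item the supremum of \(|\dom p|/|\Omega|\) over all solutions is \(\theta\), and
\item there is a constant \(C\) such that \(\rk p\leq\theta n+Ce\) for every matrix assignment of dimension \(n\) and defect \(e\).
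\end{enumerate}
\end{Definition}

It is convenient to work first with relations that depend on a counter. Let \(|x|\) denote the \(\ell^1\)-norm. We call \(D\subseteq\NN^d\) \emph{tame} if a counter machine, started with \(x\) in its first \(d\) counters and zero in the others, decides whether \(x\in D\) in time polynomial in \(|x|\). The instructions of such a machine either increment a counter, or test a counter for zero and decrement it if it is positive. Every set that a Turing machine decides in space \(O(\log(|x|+2))\) is tame. Indeed, the tape can be stored in polynomially bounded counters \cite{FMR68}, and then there are only polynomially many configurations.

\begin{Definition}
A \emph{graded system} has finitely many generators \(g\), each with a degree \(\delta_g\in\{0,\ee_1,\ldots,\ee_d\}\subset\NN^d\). It has finitely many \emph{conditional relations} \((R,D)\), where \(R\) is a polynomial without constant term and \(D\subseteq\NN^d\) is tame. A solution consists of a finite set \(\Omega\), a map \(\deg:\Omega\to\NN^d\), and partial injections with \(\deg g\omega=\deg\omega+\delta_g\), such that \(R\omega=0\) whenever \(\deg\omega\in D\).
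\end{Definition}

\begin{Lemma}\label{lem:graded}
For every graded system, there are a polynomial \(\psi\) and an ordinary system whose relations have no constant terms. Its generators include the original ones and a further generator \(z\), and the following holds.
\begin{enumerate}
\item Every graded solution on a non-empty set \(\Omega\) extends to a solution on at most \(\sum_{\omega\in\Omega}\psi(|\deg\omega|)\) points. The original generators are unchanged, and \(z\) is a subset that meets \(\Omega\) in the points of degree zero.
\item For every matrix assignment of defect \(e\), there are projections \(E_x\), \(x\in\ZZ^d\), vanishing outside \(\NN^d\), such that \(\rk(z-E_0)\leq\psi(0)e\) and
\[
\rk(E_{x+\delta_g}g-gE_x)\leq\psi(|x|)e,\qquad \rk(RE_x)\leq\psi(|x|)e .
\]
The first bound holds for all \(x\) and all original generators \(g\). The second holds for every conditional relation \((R,D)\) and all \(x\in D\).
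\end{enumerate}
\end{Lemma}
\begin{proof}
For each conditional relation \((R,D)\), choose a counter machine that accepts exactly \(D\), with its own set of states. Pad degrees by zeros so that all counters have a coordinate.

\emph{The system.} For every coordinate \(i\), add generators \(\tau_i,\beta_i,\sigma_i\). Put \(\rho_{i,n}=\beta_i^*\sigma_i^n\tau_i\) for \(n\geq0\), and \(\rho_{i,n}=0\) for \(n<0\). Add \(z\) and the relations
\begin{equation}\label{eq:zero}
z=\prod_i\rho_{i,0},\qquad \rho_{i,0}z=z,\qquad \rho_{i,0}\tau_i^*\sigma_i^*=0 .
\end{equation}
For each machine state \(q\), add a generator \(m_q\). If \(q\) increments counter \(i\) and moves to \(q'\), add a generator \(g\) of degree \(\ee_i\) and the relation
\begin{equation}\label{eq:inc}
m_q=g^*m_{q'}g .
\end{equation}
If \(q\) tests counter \(i\), moving to \(q'\) when it is zero and decrementing and moving to \(q''\) otherwise, add generators \(h\) and \(g\) of degrees \(0\) and \(\ee_i\) and the relation
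\begin{equation}\label{eq:dec}
m_q=h^*m_{q'}h\,\rho_{i,0}+g\,m_{q''}g^* .
\end{equation}
Impose \(m_q=0\) for accepting states, and \(R=R\,m_{q_0}\), where \(q_0\) is the initial state of the machine for \((R,D)\).

Finally, let \(g\) be any generator that has been given a degree, and let \(\delta\in\{0,1\}\) be the \(i\)th coordinate of that degree. Add a generator \(\tilde g_i\) and the relations
\begin{equation}\label{eq:lift}
\sigma_i\tilde g_i=\tilde g_i\sigma_i,\qquad \beta_i^*\tilde g_i=g\beta_i^*,\qquad \tilde g_i\tau_i=\sigma_i^{\delta}\tau_ig,\qquad \delta\,\rho_{i,0}\,g=0 .
\end{equation}

\emph{Solutions.} For each \((R,D)\) and each \(\omega\) with \(\deg\omega\notin D\), consider the rejecting run on input \(\deg\omega\). Represent its first configuration by \(\omega\) and each later one by a new point, whose degree is the vector of counter values. Let \(m_q\) be the set of points in state \(q\). The generators of an instruction map the relevant points to their successors, except that \(g\) in \eqref{eq:dec} maps the successor back.

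Next, for every point \(\omega\) obtained so far and every \(i\), add points \((\omega,i,m)\) with \(0\leq m\leq\deg_i\omega\). Put
\begin{gather*}
\tau_i\omega=(\omega,i,\deg_i\omega),\qquad \beta_i\omega=(\omega,i,0),\\
\sigma_i(\omega,i,m)=(\omega,i,m-1)\quad(m\geq1),\qquad \tilde g_i(\omega,i,m)=(g\omega,i,m).
\end{gather*}
Then \(\rho_{i,n}\) is the set of points \(\omega\) with \(\deg_i\omega=n\), and \eqref{eq:zero}--\eqref{eq:lift} follow directly. The relation \(R=Rm_{q_0}\) holds because \(R\) vanishes on points of \(\Omega\) with degree in \(D\) and on all new points. Tameness gives the size bound.

\emph{Matrix assignments.} Let \(E_x\) be \(\Fix\) of the average of the contractions \(\rho_{i,x_i}\) over all \(i\). By strict convexity of the norm, \(E_x\) projects onto their common fixed space. It vanishes if some \(x_i\) is negative.

Write \(\approx\) for equality up to rank \(e\) times a polynomial in \(|x|\). For \(n\geq0\), applying \eqref{eq:lift} a total of \(n+2\) times gives
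\[
\rho_{i,n+\delta}\,g\approx\beta_i^*\sigma_i^n\tilde g_i\tau_i\approx g\,\rho_{i,n}.
\]
For \(n<0\), the two outer terms agree up to rank \(e\) by the last relation in \eqref{eq:lift}. \emph{Lemma \ref{lem:fix}} now yields \(E_{x+\delta_g}g\approx gE_x\), and hence \(g^*E_x\approx E_{x-\delta_g}g^*\). By \eqref{eq:zero} and the same lemma, \(z\approx E_0z=E_0\).

If \(x_i=0\), then \(\rho_{i,0}E_x=E_x\) and \(E_{x-\ee_i}=0\). If \(x_i>0\), then \(\rho_{i,0}E_x=\rho_{i,0}\rho_{i,x_i}^*E_x\approx0\) by \eqref{eq:zero}. Therefore \eqref{eq:inc} and \eqref{eq:dec} show that one machine step from \((q,x)\) to \((\hat q,\hat x)\) gives
\[
\rk(m_qE_x)\leq\rk(m_{\hat q}E_{\hat x})+\operatorname{poly}(|x|)\,e .
\]
For \(x\in D\), an accepting state is reached in polynomially many steps, with polynomially bounded counters. Hence \(m_{q_0}E_x\approx0\), and so \(RE_x\approx0\).
\qed\end{proof}

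In the next proof, level \(j\) may hold a fraction \(2^{-j}\) of the points, and each of its points contributes only \(2^{-j}\) to the marked generator. The first factor keeps solutions small. The second makes the errors summable.

\begin{Theorem}\label{thm:density}
Let \(A\subseteq\NN\) be recursively enumerable. There are a strictly increasing recursive sequence \((j_k)_{k\in\NN}\) of positive integers, an integer \(M\geq1\), and a system of stable density \(x_A/M\), where
\[
x_A:=\sum_{k\in A}4^{-j_k}.
\]
\end{Theorem}
\begin{proof}
Fix a Turing machine that successively prints the pairs \((\mathcal T_k,C_k)\) of \emph{Lemma \ref{lem:tests}}, with all numbers in unary. Put \(j_k=2^{t_k}\), where \(t_k\) is the time at which the \(k\)th pair is complete. Then \(j_k\) bounds \(C_k\) as well as the numbers of generators and relations of \(\mathcal T_k\). Given \(j\), we can decide in logarithmic space whether \(j=j_k\) for some \(k\), and if so recover \(\mathcal T_k\). All conditions on degrees below are therefore tame.

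\emph{The graded system.} Degrees are written \((j,a)\) with \(a=(a_1,a_2,a_3)\), and \(\jj=(j,0,0,0)\). The generators \(r,b,w,Y_1,Y_2,Y_3\) have degree zero. The generators \(f_1,f_2,g_1,g_2\) raise \(j\) by one, and \(s_i\) raises \(a_i\) by one. With Kronecker's \(\delta_{ll'}\) for \(l,l'\in\{1,2\}\), we impose
\begin{align}
&f_l^*rf_{l'}=\delta_{ll'}(r-w),\quad w=wb &&\text{in all degrees }\jj,\label{eq:R1}\\
&g_l\,b\,g_{l'}^*=\delta_{ll'}b &&\text{in degrees }\jj\text{ with }j\geq1,\label{eq:R2}\\
&w=0 &&\text{in degrees }\jj\text{ with }j\notin\{j_k:k\in\NN\}.\label{eq:R3}
\end{align}
In all degrees, and for \(i\neq i'\), we impose
\[
w^2=w,\quad s_i=ws_i=s_iw,\quad Y_i=wY_i,\quad s_is_{i'}=s_{i'}s_i,\quad Y_is_{i'}=s_{i'}Y_i .
\]
We also impose the following relations in degree \((j,a)\):
\begin{itemize}
\item \(s_i^*s_i=w\) if \(a_i<j\), and \(s_is_i^*=w\) if \(a_i>0\);
\item \(Y_1=w\) if \(a_1=0\), and \(Y_1=Y_2=Y_3\) if \(a_1=a_2=a_3\);
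\item \(Y_1Y_2=Y_3\) if \(j=j_k\) and \(y_{a_1}y_{a_2}=y_{a_3}\) is a relation of \(\mathcal T_k\);
\item \(Y_1+Y_2=Y_3\) if \(j=j_k\) and \(y_{a_1}+y_{a_2}=y_{a_3}\) is a relation of \(\mathcal T_k\).
\end{itemize}
Apply \emph{Lemma \ref{lem:graded}}. Then add generators \(p,u_1,\ldots,u_M\), with \(M\) to be chosen, and the relations
\begin{equation}\label{eq:norm}
p=rz,\qquad u_l^*u_{l'}=\delta_{ll'}\,bz\quad(1\leq l,l'\leq M).
\end{equation}

\emph{Solutions.} Fix \(L\) and a sufficiently divisible integer \(B\). For \(j\leq L\), choose sets of points of degree \(\jj\) as follows. The set \(\mathsf b_j\) has \(2^{-j}B\) points. We put \(\mathsf w_j=\mathsf b_j\) if \(j=j_k\) with \(k\in A\), and \(\mathsf w_j=\emptyset\) otherwise. The set \(\mathsf r_j\supseteq\mathsf w_j\) has
\[
\sum_{i=j}^L2^{j-i}|\mathsf w_i|\leq2^{1-j}B
\]
points. Let \(b\) and \(r\) be the unions of the sets \(\mathsf b_j\) and \(\mathsf r_j\). For \(j<L\), let \(f_1,f_2\) map \(\mathsf r_j\setminus\mathsf w_j\) onto the two halves of \(\mathsf r_{j+1}\), and let \(g_1,g_2\) map the two halves of \(\mathsf b_j\) onto \(\mathsf b_{j+1}\).

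Equip each non-empty \(\mathsf w_{j_k}\) with disjoint copies of a solution of \(\mathcal T_k\), interpreting unused symbols \(y_c\) as the empty map. Enlarge \(\mathsf w_j\) to \(\mathsf w_j\times\{0,\ldots,j\}^3\), with the original points at the origin, and let \(w\) be the union of these boxes. The point \((\omega,a)\) has degree \((j,a)\). Let \(s_i\) be the coordinate shift and \(Y_i(\omega,a)=(y_{a_i}\omega,a)\).

This is a graded solution. Its extension from \emph{Lemma \ref{lem:graded}} has at most \(B\sum_j\operatorname{poly}(j)2^{-j}\) points. Choose \(M\), independently of \(L\) and \(B\), so that this is at most \(MB\). Add points on which all generators so far are undefined until there are exactly \(MB\) points. Let the \(u_l\) map \(\mathsf b_0\) onto \(M\) disjoint blocks. We obtain a solution with
\[
\frac{|\dom p|}{|\Omega|}=\frac1M\sum_{k\in A,\ j_k\leq L}4^{-j_k},
\]
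and this tends to \(x_A/M\).

\emph{Matrix assignments.} Fix an assignment of dimension \(n\) and defect \(e\). Let \(r_j,b_j,w_j\) be the ranks of \(rE_\jj,bE_\jj,wE_\jj\). Write \(\approx\) for equality up to rank \(\operatorname{poly}(j)e\), where the polynomial depends only on the system.

We first show that \(w_j\leq\operatorname{poly}(j)e\) for \(j=j_k\) with \(k\notin A\). Put \(W=\Fix(E_\jj wE_\jj)\). By \emph{Lemma \ref{lem:fix}}, \(W\approx wE_\jj\). For \(a\in\{0,\ldots,j\}^3\), put
\[
V_a=s_1^{a_1}s_2^{a_2}s_3^{a_3}W .
\]
Moving factors past one another gives \(V_a\approx wE_{(j,a)}V_a\), and \(V_{a+\ee_i}\approx s_iV_a\) for \(a_i<j\). Following a monotone path from \(0\) to \(a\) and using the relations for \(s_i^*s_i\) and \(s_is_i^*\), we obtain
\[
V_a^*V_a\approx W,\qquad V_aV_a^*\approx wE_{(j,a)} .
\]
For \(i'\neq i\) and \(a_{i'}<j\), we have
\[
V_{a+\ee_{i'}}^*Y_iV_{a+\ee_{i'}}\approx V_a^*s_{i'}^*s_{i'}Y_iV_a\approx V_a^*Y_iV_a .
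\]
Define contractions \(y_c=V_{(c,c,c)}^*Y_1V_{(c,c,c)}\) on the range of \(W\). Walking from \(a\) to the diagonal with \(a_i\) fixed shows that \(V_a^*Y_iV_a\approx y_{a_i}\). Multiplication by \(V_a\) gives \(Y_iV_a\approx V_ay_{a_i}\).

Consequently, the \(y_c\) satisfy all relations of \(\mathcal T_k\) up to \(\approx\). For example, \(y_0\approx W\), and for a product relation,
\[
y_{a_1}y_{a_2}\approx V_a^*Y_1Y_2V_a\approx V_a^*Y_3V_a\approx y_{a_3}.
\]
Each of these comparisons uses polynomially many steps. Since \(C_k\leq j\), \emph{Lemma \ref{lem:tests}} gives \(\rk W\leq\operatorname{poly}(j)e\), as claimed. By \eqref{eq:R3}, the same bound on \(w_j\) holds if \(j\) is none of the \(j_k\).

Now consider the \(2\times2\) block matrix \((f_l^*rf_{l'}E_\jj)_{l,l'}\). Up to \(\approx\), it factors through \(rE_{(j+1,0,0,0)}\). By \eqref{eq:R1}, it is also block diagonal up to \(\approx\), with both blocks equal to \((r-w)E_\jj\). Comparing ranks, and treating \eqref{eq:R2} in the same way, gives
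\[
r_j\leq w_j+\tfrac12r_{j+1}+\operatorname{poly}(j)e,\qquad b_{j+1}\leq\tfrac12b_j+\operatorname{poly}(j)e .
\]
Together with \(w=wb\), the second inequality yields \(w_j\leq2^{-j}b_0+\operatorname{poly}(j)e\). We iterate the first inequality and use \(r_j\leq n\):
\[
r_0\leq\sum_{j\geq0}2^{-j}\big(w_j+\operatorname{poly}(j)e\big)\leq x_Ab_0+O(e).
\]
Finally, \eqref{eq:norm} gives \(\rk p\leq r_0+O(e)\). It also gives \(Mb_0\leq n+O(e)\), because the block matrix \((u_l^*u_{l'})\) has rank at most \(n\). Hence \(\rk p\leq(x_A/M)n+O(e)\). Applied to solutions, this also shows that \(x_A/M\) is the supremum required in \emph{Definition \ref{def:density}}.
\qed\end{proof}

\section{From Partial Injections to Zero-Error Codes}\label{sec:codes}

We now realize stable densities by graphs. The first step rewrites a system so that its solutions can be drawn on a cube.

\begin{Definition}
A \emph{diagram} has finitely many \emph{sorts}, \emph{arrows} \(f:a\to b\) between sorts, \emph{equations} between directed paths with the same endpoints, and \emph{partitions}. A partition of \(b\) is a set of arrows into \(b\).
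\begin{enumerate}
\item A \emph{model} assigns disjoint finite sets to the sorts and injections to the arrows. The equations must hold, and the images of the arrows in a partition of \(b\) must be disjoint and cover the set of sort \(b\).
\item A \emph{representation} in a \(*\)-algebra consists of projections \(1_a\) and elements \(f=1_bf1_a\) with \(f^*f=1_a\). The equations must hold. For each partition \(\{f_i\}\) of \(b\), we require \(\sum_if_if_i^*=1_b\) and \(f_i^*f_{i'}=0\) for \(i\neq i'\).
\end{enumerate}
\end{Definition}

We call an arrow \emph{bijective} if it forms a partition by itself.

\begin{Lemma}\label{lem:diagram}
For every system with a marked generator \(p\), there are an integer \(m\geq1\) and a diagram with distinguished sorts \(o\), \(d\) and \(\zeta\) such that the following holds.
\begin{enumerate}
\item Every arrow joins two different sorts. Every equation is a \emph{square} \(g'f=f'g\) on four different sorts, with \(f:a\to b\), \(g:a\to c\), and \(g',f'\) ending in the fourth sort.
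\item The sort \(\zeta\) has a partition with exactly one arrow from each other sort, and a partition with \(m\) arrows from \(o\).
\item Every solution on \(\Omega\) yields a model with \(2m|\Omega|\) elements, of which \(|\dom p|\) have sort \(d\). The elements can be identified with distinct vectors of some \(\FF_2^k\) so that \(\omega+f\omega+g\omega+g'f\omega=0\) for each square and each \(\omega\) in its source.
\item Each generator is associated with a product of arrows and their adjoints. In every representation, these products satisfy the relations of the system in the corner with unit \(1_o\). Moreover, \(1_d=\iota^*p^*p\,\iota\) for a further such product \(\iota\).
\end{enumerate}
\end{Lemma}
\begin{proof}
\emph{Step 1: A first diagram.} In a solution, extend each generator \(g\) to a permutation \(u_g\). Consider the words \(v\) in the \(u_g^{\pm1}\) whose length is at most the largest degree of a relation. The \emph{profile} of a point \(\omega\) records which of the points \(v\omega\) coincide, and which lie in each \(\dom g\). Only finitely many profiles occur over all solutions and extensions.

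Take a sort \(o\) for \(\Omega\), with mutually inverse loops \(u_g\) and \(u_g^{-1}\). For each \(g\), add a partition \(\{\iota_g,\iota_g'\}\) of \(o\) for \(\dom g\) and its complement. Let \(d\) be the source of \(\iota_p\). Add a partition \(\{\iota_t\}\) of \(o\) by the profiles \(t\) that occur. Impose \(v\iota_t=v'\iota_t\) when \(t\) prescribes \(v\omega=v'\omega\). For all \(t,v,g\), add an arrow \(f\) with \(v\iota_t=\iota_gf\) or \(v\iota_t=\iota_g'f\), according to whether \(t\) prescribes \(v\omega\in\dom g\) or not.

Solutions give models of this diagram. In a representation, put \(g=u_g\iota_g\iota_g^*\). A monomial of a relation, applied to \(\iota_t\), gives \(0\) or \(v\iota_t\) exactly as it gives \(0\) or \(v\omega\) at a point of profile \(t\). So the terms of every relation \(R\) cancel in \(R\iota_t\). Since \(\sum_t\iota_t\iota_t^*=1_o\), we get \(R=0\). Thus Statement 4 holds with \(\iota=\iota_p\).

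By naming identities and initial segments of paths as new arrows, we may assume that every equation is a \emph{triangle} \(gf=h\). An identity arrow \(i\) is specified by \(ii=i\).

\emph{Step 2: Subdivision.} From a diagram with triangular equations, form a new diagram. It keeps the old sorts and has further sorts \([f]\) and \([\tau]\) for all arrows \(f\) and triangles \(\tau\). For \(f:a\to b\), it has a bijective arrow \(s_f:[f]\to a\) and an arrow \(t_f:[f]\to b\). For \(\tau:gf=h\), it has arrows \(m_1,m_2,m_3\) from \([\tau]\) to \([f],[g],[h]\), with \(m_1\) bijective, and the equations
\begin{equation}\label{eq:sd}
s_fm_1=s_hm_3,\qquad t_fm_1=s_gm_2,\qquad t_gm_2=t_hm_3 .
\end{equation}
An old partition \(\{f_i\}\) is replaced by \(\{t_{f_i}\}\).

A model of the old diagram gives a model of the new one. We take \([f]\) and \([\tau]\) to be copies of their source sets, let \(s_f,m_1,m_3\) act as identities, and let \(t_f,m_2\) act as \(f\). Conversely, a representation of the new diagram gives one of the old diagram by \(f=t_fs_f^*\). Indeed, \(U=s_fm_1\) satisfies \(UU^*=1_a\), and
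\[
gfU=t_gs_g^*t_fm_1=t_gm_2=t_hm_3=hU .
\]

Naming the common value of each equation in \eqref{eq:sd} as a new arrow makes the equations triangular again. We perform this operation twice. After the first round, there are no loops and each triangle has three different sorts. After the second, any two sorts are joined by at most one arrow, and a triangle is determined by its sorts.

Now subdivide a third time, keeping the squares \eqref{eq:sd}. Associate with an element \(\omega\) of sort \(a\), \([f]\) or \([\tau]\) the indicator vector of the set
\[
\{\omega\},\qquad \{\omega,f\omega\}\qquad\text{or}\qquad\{\omega,f\omega,h\omega\}
\]
of elements of the previous model. These vectors are distinct, because each set determines its sort and its member \(\omega\). The corners of a square are a triple, two of its two-element subsets, and their intersection. Their indicator vectors sum to zero modulo \(2\).

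\emph{Step 3: Padding.} Let \(m\) be the current number of sorts. Each of them has at most \(|\Omega|\) elements. Add a filler sort and the sort \(\zeta\), with new arrows forming the partitions of Statement 2. Choose the size of the filler so that \(\zeta\) has \(m|\Omega|\) elements. The new arrows occur in no equation, so the new elements can be given unit vectors in new coordinates.
\qed\end{proof}

\begin{Theorem}\label{thm:transfer}
If a system has stable density \(\theta\), then there are a finite graph \(G\) and an integer \(K\) with
\[
\lambda(G)=\alpha_p(G)=K+\theta .
\]
\end{Theorem}
\begin{proof}
We use the diagram of \emph{Lemma \ref{lem:diagram}}.

\emph{The graph.} A \emph{type} consists of a sort \(a\) and a set of arrows into \(a\) that contains exactly one member of each partition of \(a\). The type of an element of a model lists the arrows whose images contain it. For \(f:a\to b\), let \(S_f^+\) be the set of types of sort \(a\), let \(S_f^-\) be the set of types containing \(f\), and put \(S_f=S_f^+\cup S_f^-\).

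The vertex set of an auxiliary graph \(G_0\) is the disjoint union of the following cliques, which we call \emph{questions}:
\begin{itemize}
\item the set of all types;
\item for each arrow \(f\) and line \(\ell\), the four vertices \((f,\ell,\chi)\) with \((\ell,\chi)\in T\), together with a vertex \((f,\ell,*)\);
\item for each square \(\kappa:g'f=f'g\), the four vertices \((\kappa,s,s')\) with \(s,s'\in\{\pm1\}\), together with a vertex \((\kappa,*)\).
\end{itemize}
Let \(\ell_1\) be the first column of \eqref{eq:square}. We add the following edges.
\begin{enumerate}
\item[(E1)] Join \((f,\ell,*)\) to the types in \(S_f\). Join \((f,\ell,\chi)\) to the types outside \(S_f\) and, if \(\cz\in\ell\), to those in \(S_f^{-\chi(\cz)}\).
\item[(E2)] Join \((f,\ell,\chi)\) to \((f,\ell',\chi')\) if \(\chi\) and \(\chi'\) differ on a common cell.
\item[(E3)] Join \((\kappa,*)\) to the types whose sort is the source of \(\kappa\). Join \((\kappa,s,s')\) to the types outside \((S_f\cup S_{f'})\cap(S_g\cup S_{g'})\).
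\item[(E4)] Join \((\kappa,s,s')\) to \((h,\ell_1,\chi)\) if \(h\in\{f,f'\}\) and \(\chi(\cx)=-s\), or if \(h\in\{g,g'\}\) and \(\chi(\cx)=-s'\).
\end{enumerate}
Let \(Q\) be the number of questions, and let \(K_0\) be a large integer, fixed below. Types of sort \(d\) receive the weight \(K_0+2m\), and all other vertices receive the weight \(K_0\). We obtain \(G\) by replacing every vertex with as many pairwise non-adjacent copies as its weight. Copies of adjacent vertices are adjacent. Put \(K=K_0Q\).

\emph{Exact consequences of the edges.} Consider the \(*\)-algebra generated by projections \(P_v\), \(v\in G_0\), such that \(P_uP_v=0\) along edges and the projections of each question sum to \(1\). For a set \(S\) of types, put \(P(S)=\sum_{t\in S}P_t\). Let \(1_a\) be the sum over the types of sort \(a\).

We use the following observation: if \(F_++F_-=F'_++F'_-\) are two decompositions into orthogonal projections with \(F_+F'_-=F_-F'_+=0\), then \(F_+=F_+F'_+=F'_+\). Together with (E1), it gives \(\sum_\chi P_{(f,\ell,\chi)}=P(S_f)\). Together with (E2), it shows that
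\[
m_{f,c}=\sum_\chi\chi(c)P_{(f,\ell,\chi)}
\]
does not depend on the line \(\ell\) through the cell \(c\). Using (E1) again, we get \(m_{f,\cz}=P(S_f^+)-P(S_f^-)\).

The elements \(m_{f,c}\) satisfy the hypothesis of \emph{Lemma \ref{lem:anti}} in the corner with unit \(P(S_f)\). Hence \(x_f:=m_{f,\cx}\) is a self-adjoint involution of this corner that exchanges \(P(S_f^+)\) and \(P(S_f^-)\). Represent the arrow \(f:a\to b\) by \(x_f1_a\). Then \(f^*f=1_a\) and \(ff^*=P(S_f^-)\). The partitions hold by the definition of types.

For a square \(\kappa\) with source \(a\), put \(X_\kappa=x_f+x_{f'}\) and \(X'_\kappa=x_g+x_{g'}\). The sets \(S_f\) and \(S_{f'}\) are disjoint, as are \(S_g\) and \(S_{g'}\). By (E3) and (E4),
\[
X_\kappa P_{(\kappa,s,s')}=sP_{(\kappa,s,s')},\qquad X'_\kappa P_{(\kappa,s,s')}=s'P_{(\kappa,s,s')}.
\]
By (E3), \(1_a=\sum_{s,s'}P_{(\kappa,s,s')}1_a\). It follows that
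\[
f'g=X_\kappa X'_\kappa1_a=X'_\kappa X_\kappa1_a=g'f .
\]
We have thus obtained a representation of the diagram.

\emph{The upper bound.} Take a projective packing of \(G\) on \(\CC^N\). For each vertex of \(G_0\), keep a copy of largest rank. This gives a packing \((P_v)\) of \(G_0\). Put
\[
e=QN-\sum_{v\in G_0}\rk P_v .
\]
The only relations of the above algebra that can fail are the sums over questions, and the ranks of their errors add up to \(e\). So every identity derived above holds up to rank \(O(e)\), with constants independent of \(N\) and \(K_0\). The \(1_a\) are mutually orthogonal projections. The arrows, with \(x_f\) computed on \(\ell_1\), are contractions.

Compress the products in \emph{Lemma \ref{lem:diagram}}, Statement 4, to the range of \(1_o\). This is a matrix assignment of dimension \(\rk1_o\) and defect \(O(e)\). Stable density gives
\[
\rk1_d\leq\rk p+O(e)\leq\theta\rk1_o+O(e).
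\]
The two partitions of \(\zeta\) show that \(\sum_{a\neq\zeta}\rk1_a\), \(\rk1_\zeta\) and \(m\rk1_o\) differ by \(O(e)\). Hence \(2m\rk1_o\leq N+O(e)\), and so \(2m\rk1_d\leq\theta N+C'e\) for a constant \(C'\).

Choose \(K_0\geq C'\). The total rank of the original packing is then at most
\[
K_0(QN-e)+2m\rk1_d\leq(K+\theta)N .
\]
Thus \(\alpha_p(G)\leq K+\theta\).

\emph{The lower bound.} Fix a solution on \(\Omega\), and let \(\Lambda\subseteq\FF_2^k\) be its model. In \(V=(\FF_2^k)^L\), group the points that have some block in \(\Lambda\) according to the position of the first such block and the values of all other blocks. Each group is a copy of \(\Lambda\). These disjoint copies cover a fraction
\[
\eta=1-(1-2^{-k}|\Lambda|)^L
\]
of \(V\). Index \(n=|V|-1\) coordinates by the non-zero vectors \(\delta\in V\), and define
\[
\pi:\{0,1\}^n\to V,\qquad \pi(y)=\sum_\delta y_\delta\,\delta .
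\]
Call \(y\) \emph{good} if \(\pi(y)\) is covered, and give it the type of \(\pi(y)\). All fibers of \(\pi\) have the same size, and flipping coordinate \(\delta\) adds \(\delta\) to \(\pi(y)\).

For each arrow \(f\), the good points with type in \(S_f\) therefore split into disjoint edges of the cube, the \emph{\(f\)-edges}. They lie above the pairs \(\{\omega,f\omega\}\), in direction \(\omega+f\omega\). For a square \(\kappa\), the parallelograms of \emph{Lemma \ref{lem:diagram}}, Statement 3, lift to disjoint two-dimensional subcubes, the \emph{\(\kappa\)-squares}. In one direction, their sides are an \(f\)-edge and an \(f'\)-edge. In the other, they are a \(g\)-edge and a \(g'\)-edge.

A word of \(T^n\) \emph{lies over} a subcube if, in every coordinate that the subcube fixes to a bit \(\beta\), its letter is on the second row of \eqref{eq:square} and gives \(\cz\) the sign \((-1)^\beta\). There are two such letters. Disjoint subcubes fix some coordinate to different bits, so words over them are distinguishable.

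Let \(\bar\chi\) be obtained from \(\chi\) by reversing the signs in the lower right \(2\times2\) block of \eqref{eq:square}. This is an automorphism of \(T\) that preserves the sign of \(\cx\) and reverses that of \(\cz\). We define sets of words \(I_v\) as follows.
\begin{itemize}
\item For a type \(t\), take all words over good points of type \(t\).
\item For \((f,\ell,\chi)\), take all words over \(f\)-edges whose free letter is \((\ell,\chi)\) if the source end of the edge has bit \(0\) in that coordinate, and \((\ell,\bar\chi)\) otherwise.
\item For \((\kappa,s,s')\), take all words over \(\kappa\)-squares whose two free letters lie on \(\ell_1\) and give \(\cx\) the sign \(s\) in the direction of \(f\) and \(s'\) in the direction of \(g\).
\item For \((f,\ell,*)\) and \((\kappa,*)\), take all words over the good points that lie in no \(f\)-edge and in no \(\kappa\)-square, respectively.
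\end{itemize}
For a fixed question, the subcubes used partition the good points. Over each subcube, all words use the same line in each coordinate, so they are pairwise distinguishable. Over a subcube of dimension \(i\), there are \(4^i2^{n-i}=2^i2^n\) of them. Hence every question receives \(\eta4^n\) pairwise distinguishable words.

We check the remaining edges of \(G_0\). Only words over intersecting subcubes need attention.
\begin{itemize}
\item In (E1), the only such case is an \(f\)-edge and its end of type in \(S_f^{-\chi(\cz)}\). By the choice between \(\chi\) and \(\bar\chi\), the letters in the free coordinate differ at \(\cz\).
\item In (E2), the two \(f\)-edges coincide, and their free letters differ on a common cell.
\item In (E3), the subcubes never intersect. All corners of a \(\kappa\)-square have types in the stated set, and every good point of the source sort lies in a \(\kappa\)-square.
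\item In (E4), an \(h\)-edge that meets a \(\kappa\)-square is one of its sides. The letters in that direction differ at \(\cx\).
\end{itemize}
Giving every copy of \(v\) the set \(I_v\) thus defines an independent set of \(G\boxtimes T^n\). The types of sort \(d\) account for a fraction \(|\dom p|/(2m|\Omega|)\) of the good points, so this set has
\[
\eta\,4^n\Big(K+\frac{|\dom p|}{|\Omega|}\Big)
\]
elements. Letting \(L\to\infty\) and taking the supremum over solutions gives \(\lambda(G)\geq K+\theta\). \emph{Lemma \ref{lem:packing}} completes the proof.
\qed\end{proof}

\section{Independence Numbers in the Context of the Arithmetical Hierarchy}\label{sec:main}

We can now combine the two constructions.

\begin{Theorem}\label{thm:main}
For every recursively enumerable set \(A\subseteq\NN\), there are a finite graph \(G\), an integer \(K\), and a strictly increasing recursive sequence \((j_k)_{k\in\NN}\) of positive integers such that
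\begin{equation}\label{eq:main}
\lim_{n\to\infty}\frac{\alpha(G\boxtimes T^{n})}{4^n}=\alpha_p(G)=K+\sum_{k\in A}4^{-j_k}.
\end{equation}
This number is computable if and only if \(A\) is recursive.
\end{Theorem}
\begin{proof}
\emph{Theorems \ref{thm:density}} and \emph{\ref{thm:transfer}} give a graph for which \(\lambda\) and \(\alpha_p\) both equal an integer plus \(x_A/M\). Let \(G\) be the disjoint union of \(M\) copies of this graph. Under disjoint unions, \(\lambda\) is additive and \(\alpha_p\) is subadditive. Together with \(\lambda\leq\alpha_p\), this proves \eqref{eq:main}.

If \(A\) is recursive, then \(x_A\) is computable. Conversely, all base-\(4\) digits of \(x_A\) are \(0\) or \(1\). Two such numbers that first differ at position \(j\) are at distance at least \(\frac23\,4^{-j}\). So approximations of \(x_A\) determine its digits, and the digit at position \(j_k\) decides whether \(k\in A\).
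\qed\end{proof}

\begin{Corollary}\label{cor:ineffective}
There is a finite graph \(G\) with \(\lambda(G)\in\Sigma_1\setminus\RR_c\). For this graph, the following holds.
\begin{enumerate}
\item The non-decreasing, bounded, computable sequence \(\alpha(G\boxtimes T^n)/4^n\) does not converge effectively.
\item No computable sequence of rational upper bounds on \(\lambda(G)\) has infimum \(\lambda(G)\).
\item There is a number \(c\in\RR\setminus\RR_c\) with
\[
\frac1n\log_2\alpha(G\boxtimes T^n)=2+\frac cn+o\Big(\frac1n\Big).
\]
\end{enumerate}
\end{Corollary}
\begin{proof}
Apply \emph{Theorem \ref{thm:main}} to the halting set. Effective convergence would make \(\lambda(G)\) computable. Upper bounds as in the second statement would give \(\lambda(G)\in\Sigma_1\cap\Pi_1=\RR_c\). For the third, put \(c=\log_2\lambda(G)\). If \(c\) were computable, then so would be \(2^c\).
\qed\end{proof}

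\begin{Corollary}\label{cor:approx}
For no constant \(C\geq1\) is there an algorithm that maps every finite graph \(H\) to a rational number between \(\lambda(H)/C\) and \(C\lambda(H)\).
\end{Corollary}
\begin{proof}
In the lexicographic product \(H[H']\), the vertices \((u,u')\) and \((v,v')\) are adjacent if \(u,v\) are adjacent, or if \(u=v\) and \(u',v'\) are adjacent. Products of codes show that \(\lambda(H[H'])\geq\lambda(H)\lambda(H')\).

Given a projective packing of \(H[H']\), let \(P_u\) project onto the sum of the ranges of the \(P_{(u,u')}\). The \(P_u\) form a packing of \(H\), and \(\sum_{u'}\rk P_{(u,u')}\leq\alpha_p(H')\rk P_u\). Hence \(\alpha_p(H[H'])\leq\alpha_p(H)\alpha_p(H')\).

The graph \(G\) of \emph{Corollary \ref{cor:ineffective}} satisfies \(\lambda(G)=\alpha_p(G)\). So its \(k\)th lexicographic power has \(\lambda\)-value \(\lambda(G)^k\). Running the supposed algorithm on these powers and taking \(k\)th roots would compute \(\lambda(G)\).
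\qed\end{proof}

\begin{Remark}
The same constant appears for one memoryless channel with an input constraint. Take the disjoint union of \(G\) and \(T\) as its confusability graph, and allow each codeword at most one letter from \(G\). Words that place this letter differently, or omit it, are distinguishable. The optimal code of length \(n\) therefore has size
\[
4^n+n\,\alpha(G\boxtimes T^{n-1})\sim\lambda(G)\,n\,4^{n-1}.
\]
\end{Remark}

\section{Summary and Discussion}\label{sec:discussion}

We have shown that an uncomputable member of \(\Sigma_1\) arises from the independence numbers of strong products of two fixed finite graphs. The ineffective convergence exhibited abstractly in \cite{BBD} therefore occurs in classical zero-error coding. In the language of that paper, the constant \(\lambda(G)\) has computable achievability bounds that converge to it, but no matching computable converse. For the transmissions considered here, knowing the capacity exactly does not allow an algorithmic description of the speed of convergence in the sense sought by Cai.

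The result has two limitations. First, the channel \(G\) is used once, while the number of uses of \(T\) grows. The uncomputable quantity is thus a second-order coefficient. We have not shown that \(\Theta(H)\) is uncomputable for any graph \(H\). Extending our argument in that direction would require an upper bound that remains sharp for many uses of \(G\), and codes that need only boundedly many uses of \(T\) for each of them. We have neither.

Second, \emph{Theorem \ref{thm:main}} encodes every recursively enumerable set, but it does not produce every lower semi-computable number. By \emph{Lemma \ref{lem:packing}}, all numbers \(\lambda(G)-K\) with \(K\in\NN\) belong to \(\Sigma_1\). Whether they exhaust \(\Sigma_1\), as the abstract Fekete limits of \cite{BBD} do, remains open. It would also be interesting to know whether a smaller graph, such as the pentagon, can replace \(T\) in \eqref{eq:lambda}.

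\end{document}
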